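# Motion planning in uniform time and local exact controllability of a planar moving cantilever elastica with a tip-mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a planar, inextensible and undamped elastic beam (Euler's elastica) which carries a rigid tip-mass and is clamped to a cart. The cart runs on a rail perpendicular to the undeformed beam, and its position is the only input. Deflections may be large, so the model is a nonlinear and nonlocal PDE coupled to ODEs. We assume that the density and the rigidity are positive $C^4$ functions, neglect gravity and self-contact, and impose no bound on the input. On a state-space one derivative smoother than the energy space, we prove exact controllability near each rest state in every positive time. Our main result is that there is a time $T_*$, determined by the beam alone, in which the beam can be moved exactly from rest to rest over any distance. The same time suffices to connect any two states of an open set which contains the trailing steady-state of the beam for every constant acceleration of the cart, however large. We do not show that $T_*$ can be taken arbitrarily small.

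*Keywords:* Adiabatic motion, coupled PDE-ODE model, elastica, exact controllability, large deflections, motion planning.

## 1. Introduction

Consider the geometrically exact equations of a planar inextensible beam with a tip-mass at $x=0$ and a translating cantilever joint at $x=L$:

$$\rho(x)r_{tt}=n_x,\qquad r_x=\tau(\theta),\tag{1.1}$$
$$(EI\,\theta_x)_x+n\cdot\nu(\theta)=0,\tag{1.2}$$
$$m\,r_{tt}(0,t)=n(0,t),\qquad J\theta_{tt}(0,t)=EI(0)\theta_x(0,t),\tag{1.3}$$
$$r(L,t)=(L,f(t)),\qquad \theta(L,t)=0.\tag{1.4}$$

The variable $x\in[0,L]$ is arc length, $r\in\mathbb R^2$ is the centreline, $\theta$ is the tangent angle and $n\in\mathbb R^2$ is the contact force. The unit tangent and normal are $\tau=(\cos\theta,\sin\theta)$ and $\nu=(-\sin\theta,\cos\theta)$. Throughout, the density $\rho$ and the rigidity $EI$ are strictly positive functions in $C^4[0,L]$, and the tip-mass has mass $m>0$ and moment of inertia $J>0$. The scalar input $f$ is not subject to any bound. Damping, gravity and self-contact are not modelled.

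Linearizing (1.1)-(1.4) at the straight configuration gives the Euler-Bernoulli model of Chatterjee, Batra and Natarajan [6]. Using flatness, they showed that this linear model can be steered in any time between the states of a dense set containing the rest states, and hence that it is approximately controllable. For a linear model, a long manoeuvre is just a multiple of a short one. The deflection is multiplied too, so the linear model ceases to describe the beam when the manoeuvre is long and fast.

We solve the motion planning problem for the nonlinear model. We first prove exact controllability near the rest states in every positive time, on a state-space in which $\theta\in H^2$ and $\theta_t\in L^2$ (Theorem 3.1). We then prove that a single time $T_*$ suffices for exact rest-to-rest transfers over all distances (Theorem 6.2). More generally, $T_*$ suffices to connect any two states of an open set containing the steady-states in which the beam trails behind a uniformly accelerating cart. This cannot follow from a local theory, since the trajectories must leave every bounded set of deformations as the distance grows (Remark 6.3).

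Linear beams with a fixed joint and inputs acting on the tip-mass are known to be exactly controllable in suitable spaces, see [11], [15], [18]. Local exact controllability of a scalar beam equation with a local nonlinearity is proved in [5]. Geometrically exact beams which can shear and stretch form semilinear hyperbolic systems, whose boundary control with several inputs is studied in [13], [19]. The elastica is of a different type: it is dispersive, and inextensibility makes its inertia nonlocal. Its Cauchy problem is treated in [4] with distributed rotational inertia, and in [3] for closed loops, where planar motions have the regularity used here. For a cubic truncation of the inextensible cantilever, [10] handles the nonlinear inertia by adding Kelvin-Voigt damping. We know of no earlier exact boundary controllability result for the dynamical elastica.

Several ideas below come from other problems. The local result follows the scheme of Beauchard and Laurent [2], who combine a hidden regularizing effect with the inverse mapping theorem. Quasi-static deformation through uniformly accelerated states was used by Coron [7] for a water tank and by Beauchard and Coron [1] for a quantum particle; see [9] for its use in steady-state controllability. Those arguments require a large time which depends on the path of steady-states. Controllability between homotopic steady-states in uniform time was recently obtained for wave maps in [8]. Our use of growing spectral gaps in Proposition 5.2 is a standard device of adiabatic theory, see [17].

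The mechanism behind the uniform time is that a strongly accelerated beam is under strong tension, so the larger the acceleration, the faster it can be changed adiabatically. The difficulty is that large acceleration is a singular limit, in which the beam turns through almost a right angle in a thin layer at the joint. Our main estimate shows that perturbations are nevertheless amplified by at most a fixed power of the acceleration.

Section 2 treats well-posedness and Section 3 local exact controllability. Section 4 constructs approximate trajectories, and Section 5 estimates the linearization along them. The main theorem is proved in Section 6. Appendix A contains the spectral analysis.

**Notations.** Unless indicated otherwise, Sobolev spaces and integrals are over $(0,L)$. We put
$$a=EI,\qquad \mu(x)=m+\int_0^x\rho,\qquad (\mathcal Gh)(x)=\int\mu(\min\{x,y\})h(y)\,dy .$$
We write $b\lesssim c$ if $b\le Cc$ with $C$ depending only on $L,\rho,EI,m,J$, and $b\asymp c$ if also $c\lesssim b$. Spaces are real and are complexified when necessary.

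## 2. Well-posedness

Let $H=L^2\times\mathbb R\times\mathbb R$, with the inner product $\langle\cdot,\cdot\rangle$ given by
$$\|[v\ \ \alpha\ \ \beta]\|_H^2=\int\rho|v|^2+m|\alpha|^2+J\beta^2 .$$
Let $\mathbf H$ be the same space with $v$ and $\alpha$ taking values in $\mathbb R^2$. Replacing $L^2$ by $H^1$ gives spaces $Y\subset H$ and $\mathbf Y\subset\mathbf H$. Their duals are taken with respect to the pivot spaces, so that $Y\subset H\subset Y^*$ and $\mathbf Y\subset\mathbf H\subset\mathbf Y^*$.

We embed $V=\{v\in H^2\mid v(L)=v_x(L)=0\}$ in $H$ by $v\mapsto[v\ \ v(0)\ \ v_x(0)]$. This embedding is dense and compact. Let $A$ be the positive self-adjoint operator on $H$ defined by the form $\int a v_{xx}^2$ on $V$. Let $(e_n)_{n\ge1}$ be an orthonormal basis of eigenvectors, with eigenvalues $k_n^4$, where $0<k_1\le k_2\le\cdots$. Put $\omega_n=k_n^2$, $\chi_0=[1\ \ 1\ \ 0]$ and $\chi_1=[0\ \ 1\ \ 0]$. The following result is proved in Appendix A.

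**Proposition 2.1.** *We have $\inf_n(k_{n+1}-k_n)>0$. The sequences $\beta_n^j=k_n\langle\chi_j,e_n\rangle$, $j=0,1$, are bounded, and $\inf_n|\beta_n^0|>0$.*

Let $V_s=\mathcal D(A^{s/4})$, with $\|v\|_{V_s}^2=\sum k_n^{2s}\langle v,e_n\rangle^2$. Then $V_2=V$ and $V_4=V\cap H^4$. Subtracting polynomials which match the boundary values, and using $[H^2,H^4]_{1/2}=H^3$ and $[L^2,H_0^2]_{1/2}=H_0^1$ from [14], we get
$$V_3=V\cap H^3,\qquad V_1=\{[v\ \ v(0)\ \ \beta]\mid v\in H^1,\ v(L)=0,\ \beta\in\mathbb R\}.$$
Hence $Y=V_1\oplus\operatorname{span}\{\chi_0,\chi_1\}$, and for finite sums
$$\Big\|\sum k_nc_ne_n\Big\|_{Y^*}\asymp\|c\|_{\ell^2}+\sum_{j=0,1}\Big|\sum_n\beta^j_nc_n\Big|.\tag{2.1}$$
In particular $k_n\|e_n\|_{Y^*}\lesssim1$.

We describe the shape of the beam by $w(x,t)=-\int_x^L\theta(y,t)\,dy$, so that $\theta=w_x$. The *deformation* is $z=[w\ \ w_t]\in X=V_3\times V_1$, and the *state* is $[z\ \ f\ \ \dot f]\in Z=X\times\mathbb R^2$. The *rest states* are $[0\ \ c\ \ 0]$ with $c\in\mathbb R$. For a compact interval $I$, let
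$$\mathcal W(I)=\{w\in C(I;V_3)\cap C^1(I;V_1)\mid w_{tt}\in L^2(I;Y^*)\},$$
with the norm $\sup_I\|z\|_X+\|w_{tt}\|_{L^2(I;Y^*)}$.

We start with the linear equation $w_{tt}+Aw=F$. With
$$\zeta_n=k_n\langle w_t,e_n\rangle+ik_n^3\langle w,e_n\rangle,\qquad F_n=k_n\langle F,e_n\rangle,$$
it reads
$$\dot\zeta_n=i\omega_n\zeta_n+F_n.\tag{2.2}$$
Note that $\|\zeta\|_{\ell^2}=\|z\|_X$ and $|F_n|\lesssim\|F\|_Y$.

**Proposition 2.2.** *Let $I=[t_0,t_0+h]$ with $h\le1$, and let $z(t_0)\in X$ and $F\in L^2(I;Y)$. The solution $w$ determined by (2.2) lies in $\mathcal W(I)$. For each $S\subset\mathbb N$, the series $\Sigma_S=\sum_{n\in S}k_n\zeta_ne_n$ converges in $L^2(I;Y^*)$, and*
$$\begin{aligned}\sup_I\|z\|_X&\le\|z(t_0)\|_X+Ch^{1/4}\|F\|_{L^2(I;Y)},\\ \|\Sigma_S\|_{L^2(I;Y^*)}&\le Ch^{1/4}\big(\|z(t_0)\|_X+\|F\|_{L^2(I;Y)}\big),\end{aligned}\tag{2.3}$$
*where $C$ depends only on the beam. Moreover $w_{tt}=F-D$, where $D=\operatorname{Im}\Sigma_{\mathbb N}$.*

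**Proof.** Take $t_0=0$. The $k_n$ are separated, and $|\sigma-\omega_n|\ge(\sqrt{\max\{\sigma,0\}}-k_n)^2$ for real $\sigma$. Therefore
$$\sup_{\sigma\in\mathbb R}\sum_n\frac1{|h^{-1}+i(\sigma-\omega_n)|}\lesssim\sum_{j\ge0}\frac1{h^{-1}+j^2}\lesssim h^{1/2}.$$
Expanding $\int_0^\infty e^{-t/h}|\sum c_ne^{i\omega_nt}|^2dt$ and applying Schur's test gives
$$\Big\|\sum c_ne^{i\omega_nt}\Big\|_{L^2(I)}\lesssim h^{1/4}\|c\|_{\ell^2}.\tag{2.4}$$
Plancherel's theorem for the Laplace transform, on the vertical line with real part $1/h$, gives
$$\Big\|\sum c_n\int_0^te^{i\omega_n(t-s)}\gamma(s)\,ds\Big\|_{L^2(I)}\lesssim h^{1/2}\|c\|_{\ell^\infty}\|\gamma\|_{L^2(I)}.\tag{2.5}$$
The last series converges in $L^2(I)$ by dominated convergence on that line.

Write $F=\tilde F+\gamma_0\chi_0+\gamma_1\chi_1$ with $\tilde F\in L^2(I;V_1)$ and $\gamma_j\in L^2(I)$. Then
$$\zeta_n(t)=e^{i\omega_nt}\zeta_n(0)+\int_0^te^{i\omega_n(t-s)}\tilde F_n\,ds+\sum_j\beta_n^j\int_0^te^{i\omega_n(t-s)}\gamma_j\,ds.$$
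The second term is bounded in $\ell^2$ by $\|\tilde F\|_{L^1(I;V_1)}$. The third is bounded by the dual of (2.4) applied to $1_{[0,t]}\gamma_j$. This proves the first estimate. Using $1_{[t,t']}\gamma_j$ instead gives $\zeta\in C(I;\ell^2)$.

By (2.1), it remains to estimate $\sum_{n\in S}\beta_n^j\zeta_n$ in $L^2(I)$. The three terms are covered, respectively, by (2.4), by (2.4) with Minkowski's inequality, and by (2.5). The same argument applied to tails gives convergence. Finally, termwise differentiation of $w_t=\sum\langle w_t,e_n\rangle e_n$ gives $w_{tt}=F-D$. ∎

We turn to the nonlinear terms. For $h\in L^1(0,L;\mathbb R^2)$ let $\mathcal Ih=[\int_x^Lh\ \ \int_0^Lh\ \ 0]\in\mathbf H$. Given $w\in V_3$ and $\theta=w_x$, define operators from $H$ to $\mathbf H$ by
$$\mathcal N[v\ \ \alpha\ \ \beta]=[\nu v\ \ \nu|_{x=0}\,\alpha\ \ \beta],\qquad \mathcal S[v\ \ \alpha\ \ \beta]=\mathcal I(\nu_xv),\qquad\mathcal T=\mathcal N+\mathcal S.$$
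For $v\in V_1$ with third component $\beta$, integration by parts gives
$$\mathcal Tv=[y\ \ y(0)\ \ \beta],\qquad y=-\int_x^L\nu v_x.\tag{2.6}$$
Thus $\mathcal T$ is the derivative with respect to $w$ of the configuration $\mathbf r=[r\ \ r(0)\ \ \theta(0)]$, where $r=(L,f)-\int_x^L\tau$. With $\mathbf e=[(0,1)\ \ (0,1)\ \ 0]$, define
$$\mathcal M=\mathcal T^*\mathcal T,\qquad\mathcal K=\mathcal M-\mathrm{Id},\qquad \mathcal B(z,g)=\mathcal T^*\big(g\mathbf e+\mathcal I(\tau v_x^2)\big)$$
for $z=[w\ \ v]\in X$ and $g\in\mathbb R$. The next result shows that the nonlinear part $\mathcal K$ of the inertia gains two derivatives.

**Proposition 2.3.** *The maps $w\mapsto\mathcal K\in\mathcal L(Y^*,Y)$, $w\mapsto\mathcal M^{-1}\in\mathcal L(Y)$ and $(z,g)\mapsto\mathcal B\in Y$ are smooth on $V_3$, $V_3$ and $X\times\mathbb R$, respectively. These maps and each of their derivatives grow at most polynomially. The same holds for $\mathcal T$ as an operator $Y\to\mathbf Y$, $H\to\mathbf H$ and $Y^*\to\mathbf Y^*$, and for a left inverse $\mathbf H\to H$ of $\mathcal T$.*

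**Proof.** The maps $w\mapsto\tau,\nu\in H^2$ are smooth, with polynomially bounded derivatives. The operators $\mathcal N:Y\to\mathbf Y$, $\mathcal N^*:\mathbf Y\to Y$ and $\mathcal S:H\to\mathbf Y$ are bounded. Fubini's theorem gives
$$\mathcal S^*[h\ \ \alpha\ \ \beta]=\Big[\rho^{-1}\nu_x\cdot\Big(m\alpha+\int_0^x\rho h\Big)\ \ \ 0\ \ \ 0\Big].$$
So $\mathcal S^*:\mathbf H\to Y$ is bounded and, by duality, so is $\mathcal S:Y^*\to\mathbf H$. Define also $\widetilde{\mathcal N}:\mathbf H\to Y$ by
$$\widetilde{\mathcal N}[h\ \ \alpha\ \ \beta]=[u\ \ u(0)\ \ 0],\qquad u=-\int_x^L\nu_x\cdot h.$$
All these operators depend linearly and boundedly on $\nu\in H^2$.

If $h\in L^1$ is scalar and $s=\int_x^L\tau h$, then $(\nu\cdot s)_x=\nu_x\cdot s$, because $\nu\cdot\tau=0$. Hence $\mathcal N^*\mathcal I(\tau h)=\widetilde{\mathcal N}\mathcal I(\tau h)$, and
$$\mathcal T^*\mathcal I(\tau h)=(\widetilde{\mathcal N}+\mathcal S^*)\mathcal I(\tau h).\tag{2.7}$$
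This proves the claim for $\mathcal B$. Since $\nu_x=-\theta_x\tau$, we also get $\mathcal N^*\mathcal S=\widetilde{\mathcal N}\mathcal S$. Together with $\mathcal N^*\mathcal N=\mathrm{Id}$, this yields
$$\mathcal K=\widetilde{\mathcal N}\mathcal S+(\widetilde{\mathcal N}\mathcal S)^*+\mathcal S^*\mathcal S\in\mathcal L(Y^*,Y).$$
Finally $\widetilde{\mathcal N}\mathcal N=0$, so $(\mathcal N^*-\widetilde{\mathcal N})\mathcal T=\mathrm{Id}$. Thus $\mathcal M^{-1}$ exists on $H$ and is polynomially bounded. The identity $\mathcal M^{-1}=\mathrm{Id}-\mathcal K\mathcal M^{-1}$ transfers this to $Y$. ∎

From now on $g=\ddot f$. For $f\in H^2(I)$ and $w\in\mathcal W(I)$ we have
$$\mathbf r_t=\dot f\mathbf e+\mathcal Tw_t,\qquad \mathbf r_{tt}=g\mathbf e+\mathcal Tw_{tt}+\mathcal I(\tau\theta_t^2)\in L^2(I;\mathbf Y^*).\tag{2.8}$$
This is a direct computation if $w$ is smooth in $t$, and follows in general by mollifying in $t$. Equation (1.1) and the first condition in (1.3) say exactly that
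$$n=(0,g\mu)-\partial_t^2\mathcal G\tau.\tag{2.9}$$
Multiplying (1.2) by $v_x$ and using the second condition in (1.3) leads to the following weak form, which is d'Alembert's principle.

**Definition 2.4.** Let $f\in H^2(I)$. A function $w\in\mathcal W(I)$ is a *solution* of (1.1)-(1.4) if, for almost every $t\in I$ and all $v\in V$,
$$\langle\mathbf r_{tt},\mathcal Tv\rangle+\int aw_{xx}v_{xx}=0.\tag{2.10}$$

By (2.8), this is the same as the following equation, tested against $V$:
$$w_{tt}+Aw+\mathcal Kw_{tt}+\mathcal B(z,g)=0.\tag{2.11}$$

**Proposition 2.5.** *For $z(0)\in X$ and $f\in H^2(0,T)$ there is a unique maximal solution. It exists on all of $[0,T]$ unless $\|z(t)\|_X$ is unbounded. For fixed $f$, the initial deformations whose solution exists on $[0,T]$ form an open set, on which $z(0)\mapsto z(T)$ is continuous.*

**Proof.** Given $z(0)$ and $F\in L^2(I;Y)$, let $w$ and $D$ be as in Proposition 2.2. Every solution arises in this way, with $F=-\mathcal Kw_{tt}-\mathcal B$. Since $w_{tt}=F-D$, equation (2.11) is equivalent to
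$$F=\mathcal M^{-1}\big(\mathcal KD-\mathcal B(z,g)\big).\tag{2.12}$$
Suppose $\|z(0)\|_X+\|g\|_{L^2}\le b$ and $I=[0,h]$ with $h\le1$. When $\sup\|z\|_X\le b+1$ and $\|D\|_{L^2(I;Y^*)}\le1$, the right side of (2.12) is bounded in $L^2(I;Y)$ and Lipschitz in $(z,D)$, with a constant $C_b$ independent of $h$. By (2.3), it is a contraction of the ball $\|F\|\le C_b$ if $h$ is small in terms of $b$. The fixed point is continuous in $z(0)$. Any solution has $F$ in this ball on a short enough interval, which gives uniqueness. The remaining statements follow by iteration. ∎

**Remark 2.6.** The evolution of $z$ depends on $f$ only through $g$. If $(w,g)$ satisfies (2.10), then so do $(-w,-g)$ and $(w(T-\cdot),g(T-\cdot))$. □

## 3. Local exact controllability

We use the following theorem of Haraux [12]. If $(\omega_n)_{n\in\mathbb Z}$ is real and strictly increasing, and $\omega_{n+1}-\omega_n\to\infty$ as $|n|\to\infty$, then $(e^{i\omega_nt})$ is a Riesz sequence in $L^2(0,T)$ for every $T>0$. By Proposition 2.1, it applies to our frequencies if we put $\omega_0=0$ and $\omega_{-n}=-\omega_n$.

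**Theorem 3.1.** *For each $T>0$ there is a $\delta_T>0$ with the following property. If two states in $Z$ lie within distance $\delta_T$ of the same rest state, then some $f\in H^2(0,T)$ transfers (1.1)-(1.4) from the first to the second over $[0,T]$.*

**Proof.** By translation we may take the rest state to be zero. Subdividing $[0,T]$ and using Proposition 2.2, we see that $(z,D)$ is a bounded linear function of $(z(0),F)$. So the right side of (2.12) is a smooth function of $(F,z(0),g)$ with values in $L^2(0,T;Y)$.

At $w=0$ we have $\mathcal K=0$ and $\mathcal T^*\mathbf e=\chi_0$, so the linear part of this function at the origin is $-g\chi_0$. By the implicit function theorem, the solution exists on $[0,T]$ for small data, and the final state is a smooth function of the initial state and of $g\in L^2(0,T)$. Its derivative in $g$ at the origin is given by
$$\zeta_n(T)=-\beta^0_n\int_0^Te^{i\omega_n(T-t)}g\,dt,\qquad\dot f(T)=\int_0^Tg\,dt,\qquad f(T)=\int_0^T(T-t)g\,dt.$$

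The function $t$ is not in the closed span of $(e^{i\omega_nt})_{n\in\mathbb Z}$. Indeed, $t=\sum c_ne^{i\omega_nt}$ on $(0,T)$ would give
$$T/2=\sum_{n\ne0}c_n(e^{i\omega_nT/2}-1)e^{i\omega_nt}\quad\text{on }(0,T/2),$$
contradicting the Riesz property there. So the family remains a Riesz sequence when $t$ is added, and every square-summable sequence of moments is attained. If the moments are conjugate-symmetric, we may replace $g$ by its real part.

Since $\inf|\beta_n^0|>0$, the derivative above is onto $Z$. Hence the map (initial state, $g$) $\mapsto$ (initial state, final state) is a submersion at the origin, and its image contains a neighbourhood of zero in $Z\times Z$. ∎

## 4. Steady-states and reference trajectories

When the acceleration $g$ is constant, a time-independent angle $\Theta$ gives a solution if and only if
$$-(a\Theta_x)_x=g\mu\cos\Theta,\qquad\Theta_x(0)=0,\qquad\Theta(L)=0.\tag{4.1}$$
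We need estimates which are uniform in $g\ge0$. Put
$$\Lambda=1+g,\qquad E(x)=e^{-c\sqrt\Lambda(L-x)},\qquad|\phi|_\Lambda^2=\int(\phi_x^2+\Lambda\phi^2),$$
where $c>0$ is a sufficiently small constant depending only on the beam.

**Proposition 4.1.** *For $g\ge0$, problem (4.1) has a unique solution $\Theta_g$ with values in $[0,\pi/2]$, and it depends smoothly on $g$. The following hold for $i=0,1,2$.*

*(i) We have $\cos\Theta_g\lesssim E$. For $\phi\in H^1$ with $\phi(L)=0$, we have $\int(a\phi_x^2+g\mu\sin\Theta_g\,\phi^2)\asymp|\phi|_\Lambda^2$.*

*(ii) For $h\in C[0,L]$ and $h_0\in\mathbb R$, the solution of*
$$-(a\phi_x)_x+g\mu\sin\Theta_g\,\phi=h,\qquad-a(0)\phi_x(0)=h_0,\qquad\phi(L)=0\tag{4.2}$$
*satisfies $|\partial_x^i\phi|\lesssim\Lambda^{i/2}\big(\Lambda^{-1}\|h\|_\infty+\Lambda^{-1/2}|h_0|\big)$.*

*(iii) We have $|\partial_x^i\Theta_g|\lesssim\Lambda^{i/2}$, and $|\partial_x^i\partial_g^l\Theta_g|\le C_l\Lambda^{i/2-l}E$ for $l\ge1$.*

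**Proof.** The constants $0$ and $\pi/2$ are a subsolution and a supersolution, which gives existence. Uniqueness holds because $\cos$ decreases on $[0,\pi/2]$. By uniqueness for the initial value problem, $\Theta_g<\pi/2$. The operator in (4.2) is positive, so the implicit function theorem gives a smooth local branch through $\Theta_g$. On this branch $|\Theta|<\pi/2$, and then $\Theta\ge0$ by the maximum principle. This proves smoothness in $g$.

(i) The claims are clear for $g\le1$. For $g\ge1$, the function $u=\pi/2-\Theta_g$ satisfies $(au_x)_x=g\mu\sin u\ge(m/\pi)\Lambda u$. Let $s(x)=\int_0^xa^{-1}$ and $\gamma=(m\min a/\pi)^{1/2}$. The maximum principle gives
$$\cos\Theta_g\le u\le\frac\pi2\,\frac{\cosh(\gamma\sqrt\Lambda\,s(x))}{\cosh(\gamma\sqrt\Lambda\,s(L))}\lesssim E.$$
So $\Theta_g\ge\pi/3$ outside a layer $L-x\lesssim\Lambda^{-1/2}$. Poincaré's inequality in this layer gives the second claim.

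(ii) Let $\Gamma_y$ be the Green function of (4.2) with pole $y$, and let $\varphi=c_1\sqrt\Lambda|x-y|$. Test the equation for $\Gamma_y$ with $e^{2\varphi}\Gamma_y$. For $u=e^\varphi\Gamma_y$ this gives
$$\int(au_x^2+g\mu\sin\Theta_g\,u^2)-\int a\varphi_x^2u^2=u(y).$$
For small $c_1$, part (i) yields $\Lambda^{1/2}\|u\|_\infty^2\le|u|_\Lambda^2\lesssim\|u\|_\infty$. Therefore
$$|\Gamma_y(x)|\lesssim\Lambda^{-1/2}e^{-c_1\sqrt\Lambda|x-y|}.$$
Since $\phi(y)=\int\Gamma_yh+\Gamma_y(0)h_0$, the case $i=0$ follows. The equation then bounds $(a\phi_x)_x$. The mean value theorem on intervals of length $L\Lambda^{-1/2}$ gives the cases $i=1,2$. If $c\le c_1/2$, the same argument shows that $|h|\le E$ and $h_0=0$ imply $|\partial_x^i\phi|\lesssim\Lambda^{i/2-1}E$.

(iii) The first bound follows from (4.1) by the same mean value argument. The function $\partial_g^l\Theta_g$ solves (4.2) with $h_0=0$ and
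$$h=l\mu\,\partial_g^{l-1}\cos\Theta_g+g\mu\big(\partial_g^l\cos\Theta_g+\sin\Theta_g\,\partial_g^l\Theta_g\big).$$
Only derivatives of $\Theta_g$ of order less than $l$ remain in $h$. By (i) and induction, $|h|\le C_l\Lambda^{1-l}E$. The last estimate in the proof of (ii) completes the induction. ∎

Put $\Theta_{-g}=-\Theta_g$, $w_g=-\int_x^L\Theta_g$ and $z_g=[w_g\ \ 0]$. We call $[z_g\ \ f_0\ \ f_1]$, with $g,f_0,f_1\in\mathbb R$, a *trailing steady-state*. The rest states are those with $g=f_1=0$.

We now choose an input which lowers the acceleration from an arbitrary $G\ge0$ to zero in a time $1/\varepsilon$ independent of $G$. Fix a smooth nondecreasing function $\psi$ on $[0,1]$ which equals $0$ near $0$ and $1$ near $1$. For $0<\varepsilon\le1/2$ and $t\in[0,1/\varepsilon]$, let
$$\Lambda(t)=\frac{1+G}{1+G\psi(\varepsilon t)^8},\qquad g(t)=\Lambda(t)-1,\qquad\eta(t)=\varepsilon\Lambda(t)^{1/8}.\tag{4.3}$$
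For $l\ge1$ we have
$$|\partial_t^l\Lambda^{-1}|\le C_l\varepsilon^l\frac G{1+G}\psi^{\max\{8-l,0\}}\le C_l\Lambda^{-1}\eta^l.$$
Consequently
$$|\partial_t^l\Lambda|\le C_l\Lambda\eta^l,\tag{4.4}$$
with constants independent of $G$ and $\varepsilon$.

**Proposition 4.2.** *For each $M\in\mathbb N$ there is an $\varepsilon_M>0$ such that, for all $\varepsilon\le\varepsilon_M$ and $G\ge0$, there is a $\hat w\in C^\infty([0,1/\varepsilon];V_3)$ with the following properties.*

*(i) $\hat w=w_G$ near $t=0$, and $\hat w=0$ near $t=1/\varepsilon$.*

*(ii) The angle $\hat\theta=\hat w_x$ satisfies $|\partial_x^i\partial_t^l(\hat\theta-\Theta_{g(t)})|\le\varepsilon\Lambda^{i/2-3/4}\eta^l$ for $i\le2$ and $l\le3$.*

*(iii) $\hat w$ satisfies (2.11), for the input (4.3), with a right side $\hat R$ such that $\|\hat R(t)\|_Y\le(\varepsilon/\Lambda(t))^M$.*

**Proof.** For a regular angle $\theta$, the left side of (2.10) equals $\int\mathcal R(\theta)v_x+\mathcal R_0(\theta)v_x(0)$, where
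$$\mathcal R(\theta)=-(a\theta_x)_x-g\mu\cos\theta+\nu\cdot\mathcal G\tau_{tt},\qquad\mathcal R_0(\theta)=J\theta_{tt}(0)-a(0)\theta_x(0).$$
So $w$ satisfies (2.11) with the right side
$$[-\mathcal R_x/\rho\ \ \ -\mathcal R|_{x=0}/m\ \ \ \mathcal R_0/J].\tag{4.5}$$

For a positive weight $\delta(t)$, write $h\in\mathcal O(\delta)$ if
$$|\partial_x^i\partial_t^lh|\le C_l\,\delta\,\Lambda^{i/2}\eta^l\qquad(i\le2,\ l\ge0),$$
with $C_l$ independent of $G$ and $\varepsilon$. Weights multiply under products, and $\partial_t$ multiplies the weight by $\eta$. The operator $\mathcal G$ preserves each class, and composition with a smooth function preserves $\mathcal O(1)$.

By (4.4) and Proposition 4.1(iii), the function $\theta^0=\Theta_{g(t)}$ satisfies $\theta^0\in\mathcal O(1)$ and $g\mu\sin\theta^0\in\mathcal O(\Lambda)$. Since $E(0)\lesssim\Lambda^{-1/2}$, we also have $\theta^0_{tt}(0,\cdot)\in\mathcal O(\eta^2\Lambda^{-1/2})$. Differentiating (4.2) repeatedly in $t$ and using Proposition 4.1(ii), we obtain
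$$h\in\mathcal O(\Lambda\delta),\quad h_0\in\mathcal O(\Lambda^{1/2}\delta)\quad\Longrightarrow\quad\phi\in\mathcal O(\delta).\tag{4.6}$$

Let $\delta_j=\eta^2\Lambda^{-1}(\eta^2\Lambda^{-1/2})^j=\varepsilon^{2j+2}\Lambda^{-(j+3)/4}$. We construct $\theta^j$ such that
$$\theta^j-\theta^0\in\mathcal O(\delta_0),\qquad\mathcal R(\theta^j)\in\mathcal O(\Lambda\delta_j),\qquad\mathcal R_0(\theta^j)\in\mathcal O(\Lambda^{1/2}\delta_j).$$
For $j=0$ this follows from (4.1) and the bounds above. Given $\theta^j$, solve (4.2) with $h=-\mathcal R(\theta^j)$ and $h_0=-\mathcal R_0(\theta^j)$, and put $\theta^{j+1}=\theta^j+\phi$. Then $\phi\in\mathcal O(\delta_j)$ by (4.6). The new residuals are $\mathcal R_0(\theta^{j+1})=J\phi_{tt}(0)$ and
$$\begin{aligned}\mathcal R(\theta^{j+1})={}&-g\mu\big[\cos(\theta^j+\phi)-\cos\theta^j+\phi\sin\theta^0\big]\\&+\nu(\theta^{j+1})\cdot\mathcal G\,\partial_t^2\tau(\theta^{j+1})-\nu(\theta^j)\cdot\mathcal G\,\partial_t^2\tau(\theta^j).\end{aligned}$$
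The bracket lies in $\mathcal O(\delta_0\delta_j)$. So both residuals lie in $\mathcal O(\eta^2\delta_j)=\mathcal O(\Lambda^{1/2}\delta_{j+1})$, which completes the induction.

Take $\hat\theta=\theta^j$ with $j=4M+5$. All corrections vanish near the ends of the time interval, where $g$ is constant. This gives (i). The vector (4.5) has $Y$-norm at most $C_M\Lambda^2\delta_j=C_M\varepsilon^{2j+2}\Lambda^{-M}$. For small $\varepsilon_M$, the spare powers of $\varepsilon$ here and in $\delta_0$ absorb the finitely many constants involved. This gives (ii) and (iii). ∎

## 5. Estimates for the linearized model

In this section $\theta,\tau,\nu,\mathcal T,\mathcal K$ and $\mathcal M$ are evaluated along $\hat w$. We assume that $\varepsilon\le\varepsilon_M$ and that $\varepsilon$ is below a threshold depending only on the beam. Let $\lambda=|\dot\Lambda|/\Lambda+\varepsilon$. Propositions 4.1 and 4.2 give, for $i\le2$ and $l\le3$,
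$$|\partial_x^i\partial_t^l\theta|\lesssim\Lambda^{i/2}\eta^l,\qquad|\theta_t|+\Lambda^{-1/2}|\theta_{xt}|\lesssim\lambda(E+\Lambda^{-1/2}).\tag{5.1}$$
These constants do not depend on $M$, $G$ or $\varepsilon$.

Fix $I=[t_0,t_1]\subset[0,1/\varepsilon]$ and a number $P\ge\Lambda(t_0)/\varepsilon$. The letter $p$ denotes an exponent which depends only on the beam and may increase from line to line. Since $P\ge2$, $|I|\le P$ and $\Lambda\le P$ on $I$, constants and powers of $|I|$ and $\Lambda$ can be absorbed in $P^p$.

The linearization of (2.11) along $\hat w$, with a source $R\in L^2(I;Y)$, is
$$\xi_{tt}+A\xi+\mathcal K\xi_{tt}+B_1\xi_t+B_0\xi=R.\tag{5.2}$$
Here $B_0$ is the derivative of $\mathcal K\hat w_{tt}+\mathcal B$ with respect to $w$. For $v\in V_1$, (2.6) gives $\dot{\mathcal T}v=\mathcal I(\theta_t\tau v_x)$, so $B_1=2(\widetilde{\mathcal N}+\mathcal S^*)\dot{\mathcal T}$ by (2.7). By Proposition 2.3, (4.4) and (5.1), the operators
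$$\mathcal M^{-1}:Y\to Y,\quad\mathcal K:Y^*\to Y,\quad B_1:H\to Y,\quad B_0:V_3\to Y\tag{5.3}$$
and their first time derivatives have norms at most $P^p$ on $I$.

For a solution $\xi\in\mathcal W(I)$ of (5.2), put
$$\Delta=\|[\xi\ \ \xi_t](t_0)\|_X+\|R\|_{L^2(I;Y)}.$$

We first estimate $\xi$ in the energy norm. A direct energy estimate bounds the growth rate only by a multiple of $\lambda\Lambda^{1/4}$, which is too large. The extra factor arises because a change of shape inside the layer displaces the whole beam. We remove it by a correction of rank two supported in the layer.

**Proposition 5.1.** *Every solution $\xi\in\mathcal W(I)$ of (5.2) satisfies $\|\xi\|_{V_2}+\|\xi_t\|_H\le P^p\Delta$ on $I$.*

**Proof.** We linearize (2.10) instead of (2.11). In the direction $\xi$, the derivative of $\mathbf r$ is $\mathcal T\xi$ and that of $\mathcal Tv$ is $\mathcal I(\tau\xi_xv_x)$. So (5.2) is the same as
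$$\langle(\mathcal T\xi)_{tt},\mathcal Tv\rangle+\mathfrak q(\xi,v)=\langle R,v\rangle,\qquad\mathfrak q(\xi,v)=\int(a\xi_{xx}v_{xx}+\sigma\xi_xv_x),\tag{5.4}$$
where $\sigma=g\mu\sin\theta-\tau\cdot\mathcal G\tau_{tt}$ is the tension obtained from (2.9). Since $\xi\in V_3$, equation (5.4) extends by continuity to $v\in V_1$.

We have $|\sigma-g\mu\sin\Theta_g|\lesssim\varepsilon\Lambda$ and $|\sigma_t|\lesssim\lambda\Lambda$. By Proposition 4.1(i), for $v\in V$,
$$\mathfrak q(v,v)\asymp|v_x|_\Lambda^2,\qquad|\dot{\mathfrak q}(v,v)|\lesssim\lambda|v_x|_\Lambda^2.\tag{5.5}$$

*Step 1: the correction.* Choose $\Psi\in C_c^\infty((0,\pi/4);\mathbb R^2)$, extended by zero, such that
$$\Xi(s)=\int_0^s\nu(s')\Psi(s')^{\mathsf T}ds'$$
is the identity matrix for $s\ge\pi/4$. This is possible because the two components of $\nu$ are linearly independent functions. For $v\in V_1$ put
$$d(x)=\int_x^L\theta_t\tau v_x,\qquad\text{so that}\qquad\dot{\mathcal T}v=[d\ \ d(0)\ \ 0].$$
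Define $\mathcal Cv\in V$ by $(\mathcal Cv)_x=\theta_x\,\Psi(\theta)\cdot d(0)$, and let $\mathcal Q=\dot{\mathcal T}-\mathcal T\mathcal C$. By (2.6) and $\theta(L)=0$,
$$\mathcal T\mathcal Cv=\big[\Xi(\theta)d(0)\ \ \ \Xi(\theta(0))d(0)\ \ \ \theta_x(0)\Psi(\theta(0))\cdot d(0)\big].\tag{5.6}$$
Both $\Psi(\theta)$ and $\mathrm{Id}-\Xi(\theta)$ vanish outside $\Omega=\{x\mid\theta<\pi/4\}$. This set lies in a layer $L-x\lesssim\Lambda^{-1/2}$. In particular, $0\in\Omega$ only if $\Lambda\lesssim1$. We claim that
$$\|\mathcal Qv\|_{\mathbf H}\lesssim\lambda\|\mathcal Tv\|_{\mathbf H}\qquad(v\in V_1),\tag{5.7}$$
$$|(\mathcal Cv)_x|_\Lambda+\|\dot{\mathcal Q}v\|_{\mathbf H}+\|\mathcal Q\mathcal Cv\|_{\mathbf H}\lesssim\lambda|v_x|_\Lambda\qquad(v\in V).\tag{5.8}$$

*Step 2: proof of (5.7).* Let $y$ be as in (2.6), and write $(y_1,y_2)^\perp=(y_2,-y_1)$. Then $\tau v_x=y_x^\perp$, so
$$d(0)-d(x)=\big[\theta_ty^\perp\big]_0^x-\int_0^x\theta_{xt}y^\perp.$$
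By (5.1) we have $|\theta_t|\lesssim\lambda$ and $\|\theta_{xt}\|_{L^2(0,x)}\lesssim\lambda(1+\Lambda^{1/4}E(x))$. Also $\|\Lambda^{1/4}E\|_{L^2}\lesssim1$. Taking the $L^2$ norm of the identity, and then evaluating it at $x=L$, where $y$ and $d$ vanish, we get
$$\|d-d(0)\|_{L^2}\lesssim\lambda\|\mathcal Tv\|_{\mathbf H},\qquad|d(0)|\lesssim\lambda\Lambda^{1/4}\|\mathcal Tv\|_{\mathbf H}.$$
The first component of $\mathcal Qv$ is $d-d(0)+(\mathrm{Id}-\Xi(\theta))d(0)$. Its last term has $L^2$ norm $\lesssim\Lambda^{-1/4}|d(0)|$. The other two components vanish unless $\Lambda\lesssim1$, in which case they are $\lesssim|d(0)|$. This proves (5.7).

*Step 3: proof of (5.8).* By (5.1), $\|\theta_t\|_{L^2}\lesssim\lambda\Lambda^{-1/4}$, so $|d(0)|\lesssim\lambda\Lambda^{-3/4}|v_x|_\Lambda$. By (5.1) and the size of $\Omega$, $|\theta_x\Psi(\theta)|_\Lambda\lesssim\Lambda^{3/4}$. This bounds the first term.

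For fixed $v$ we have $|d|\lesssim\eta\Lambda^{-1/2}|v_x|_\Lambda$ and $|d_t|\lesssim\eta^2\Lambda^{-1/2}|v_x|_\Lambda$. So (5.6) gives
$$\|\dot{\mathcal Q}v\|_{\mathbf H}\lesssim\eta^2\Lambda^{-1/2}|v_x|_\Lambda\le\lambda|v_x|_\Lambda,\qquad\|\mathcal T\mathcal Cv\|_{\mathbf H}\lesssim|v_x|_\Lambda.$$
Applying (5.7) to $\mathcal Cv$ completes the proof of (5.8).

*Step 4: the energy.* Let $u=\xi_t+\mathcal C\xi$ and $\mathcal E=\|\mathcal Tu\|_{\mathbf H}^2+\mathfrak q(\xi,\xi)$. Then $(\mathcal T\xi)_t=\mathcal Tu+\mathcal Q\xi$, and therefore
$$(\mathcal T\xi)_{tt}=(\mathcal Tu)_t+\mathcal Qu-\mathcal Q\mathcal C\xi+\dot{\mathcal Q}\xi.$$
We have $\mathcal Tu\in L^2(I;\mathbf Y)\cap H^1(I;\mathbf Y^*)$ and $\xi\in C(I;V_3)\cap C^1(I;V_1)$. So $\mathcal E$ is absolutely continuous, and taking $v=u$ in (5.4) gives
$$\tfrac12\dot{\mathcal E}=\langle R,u\rangle-\langle\mathcal Qu-\mathcal Q\mathcal C\xi+\dot{\mathcal Q}\xi,\mathcal Tu\rangle+\tfrac12\dot{\mathfrak q}(\xi,\xi)-\mathfrak q(\xi,\mathcal C\xi).$$
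By (5.5), (5.7), (5.8) and the bound on the left inverse of $\mathcal T$,
$$\dot{\mathcal E}\le C\lambda\mathcal E+P^p\|R\|_H\,\mathcal E^{1/2},$$
where $C$ depends only on the beam. Since $\Lambda$ is nonincreasing, $\int_I\lambda\,dt\le1+\log\Lambda(t_0)$. Also $\mathcal E(t_0)^{1/2}\le P^p\Delta$. Gronwall's inequality gives $\mathcal E^{1/2}\le P^p\Delta$ on $I$. The result follows because $\xi_t=u-\mathcal C\xi$. ∎

The nonlinear terms are not controlled by the energy norm, so we need the same estimate in $\mathcal W(I)$. We obtain it by showing that high modes receive very little from the others.

**Proposition 5.2.** *Every solution $\xi\in\mathcal W(I)$ of (5.2) satisfies $\|\xi\|_{\mathcal W(I)}\le P^p\Delta$.*

**Proof.** Apply the notation of Proposition 2.2 to $\xi$, with $F=R-\mathcal K\xi_{tt}-B_1\xi_t-B_0\xi$. Let
$$N=\sup_I\|\zeta\|_{\ell^2}+\|R\|_{L^2(I;Y)}.$$
As in (2.12),
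$$F=\mathcal M^{-1}(R+\mathcal KD-B_1\xi_t-B_0\xi).$$
On a subinterval $I'$ of length at most $h\le1$, (2.3) and (5.3) give
$$\|F\|_{L^2(I';Y)}\le P^p\big(N+h^{1/4}\|F\|_{L^2(I';Y)}\big).$$
Take $h=(2P^p)^{-4}$ and sum over the subintervals. For every $S\subset\mathbb N$ we get
$$\|F\|_{L^2(I;Y)}+\|\Sigma_S\|_{L^2(I;Y^*)}+\|\xi\|_{\mathcal W(I)}\le P^pN.\tag{5.9}$$
It remains to show that $N\le P^p\Delta$.

For $l\ge1$ put $\zeta_{-l}=\overline{\zeta_l}$, $k_{-l}=k_l$, $e_{-l}=e_l$ and $F_{-l}=F_l$. Then (2.2) holds for all nonzero indices. Expanding $D$, $\xi_t$ and $\xi$ in eigenvectors gives
$$F=\mathcal M^{-1}R+\sum_{l\ne0}\zeta_lb_l,\qquad b_l=\frac1{2k_l}\mathcal M^{-1}\big(-i\omega_l\mathcal K-B_1+i\omega_l^{-1}B_0\big)e_l.$$
The symmetric partial sums converge in $L^2(I;Y)$. Put $b_{nl}=k_n\langle b_l,e_n\rangle$. Recall that $k_l\|e_l\|_{Y^*}\lesssim1$ and $\|e_l\|_{V_3}=k_l^3$. The operators in (5.3) are real, so only $B_1$ contributes to $\operatorname{Re}b_l$. Hence
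$$|b_{nl}|+|\dot b_{nl}|\le P^p,\qquad|\operatorname{Re}b_{nn}|\le P^p/k_n.$$

Let $\kappa\ge1$, and let $S$ be a finite subset of $\{n\ge1\mid k_n>\kappa\}$. By (2.2),
$$\frac12\Big[\sum_{n\in S}|\zeta_n|^2\Big]_{t_0}^t=\int_{t_0}^t\langle\mathcal M^{-1}R,\operatorname{Re}\Sigma_S\rangle\,ds+\operatorname{Re}\sum_{n\in S}\sum_{l\ne0}\int_{t_0}^tb_{nl}\overline{\zeta_n}\zeta_l\,ds.$$
The first integral is at most $P^p\Delta N$ by (5.9). The terms with $l=n$ contribute at most $P^p\kappa^{-1}N^2$. For $l\ne n$ we integrate by parts, using
$$i(\omega_l-\omega_n)\overline{\zeta_n}\zeta_l=\frac d{dt}(\overline{\zeta_n}\zeta_l)-F_n\zeta_l-\overline{\zeta_n}F_l.$$
Since $|\zeta_n\zeta_l|\le N(|\zeta_n|+|\zeta_l|)$ and $|F_n|\lesssim\|F\|_Y$, these terms contribute at most
$$P^pN\,\sup_I\sum_{n\in S}\sum_{l\ne0,n}\frac{|\zeta_n|+|\zeta_l|}{|\omega_n-\omega_l|}.$$
For $n\in S$, Proposition 2.1 gives
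$$|\omega_n-\omega_l|\gtrsim|n-l|(k_n+k_l)\gtrsim\kappa^{1/8}|n-l|^{9/8}(n+|l|)^{3/4}.$$
So the double sum is $\lesssim\kappa^{-1/8}\sum_{n\ge1}n^{-3/4}|\zeta_n|\lesssim\kappa^{-1/8}N$. These bounds do not depend on $S$, so they hold for the sum over all $n$ with $k_n>\kappa$.

For the remaining modes,
$$\sum_{k_n\le\kappa}|\zeta_n|^2\le\kappa^2\big(\|\xi\|_{V_2}^2+\|\xi_t\|_H^2\big),$$
and Proposition 5.1 applies. Altogether, for some $p$ independent of $\kappa$,
$$N^2\le P^p\big(\kappa^2\Delta^2+\Delta N+\kappa^{-1/8}N^2\big).$$
Choosing $\kappa=(2P^p)^8$ absorbs the last term and gives $N\le P^p\Delta$ with a larger $p$. ∎

## 6. Motion planning

We first show that the input (4.3) straightens the beam, with an accuracy independent of the initial acceleration.

**Proposition 6.1.** *There is an $\varepsilon_*>0$ such that the following holds for all $\varepsilon\le\varepsilon_*$ and $G\ge0$. The solution of (1.1)-(1.4) with $z(0)=z_G$ and acceleration (4.3) exists on $[0,1/\varepsilon]$ and satisfies $\|z(1/\varepsilon)\|_X\le\varepsilon$.*

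**Proof.** Let $w$ be the maximal solution and let $\xi=w-\hat w$, where $M$ is chosen below. Then $[\xi\ \ \xi_t](0)=0$, and $\xi$ satisfies (5.2) with $R=-\hat R-R'$, where $R'$ is the Taylor remainder of $\mathcal Kw_{tt}+\mathcal B$. This expression is affine in $w_{tt}$. So, as long as $\|[\xi\ \ \xi_t]\|_X\le1$, Proposition 2.3 gives
$$\|R'\|_Y\le P^p\,\|[\xi\ \ \xi_t]\|_X\big(\|[\xi\ \ \xi_t]\|_X+\|\xi_{tt}\|_{Y^*}\big).$$
Suppose that $w$ exists on $I=[s,t]$, that $P\ge\Lambda(s)/\varepsilon$ and that $\|\xi\|_{\mathcal W(I)}\le1$. Then Proposition 5.2 gives
$$\|\xi\|_{\mathcal W(I)}\le P^p\Big(\|[\xi\ \ \xi_t](s)\|_X+\|\hat R\|_{L^2(I;Y)}+\|\xi\|_{\mathcal W(I)}^2\Big).\tag{6.1}$$
The exponent $p$ does not depend on $M$. Fix it as an integer, and put $q=2p+2$ and $M=2q+1$. Take $\varepsilon_*\le\min\{1/2,\varepsilon_M\}$ small enough for Section 5 to apply.

Let $P_j=\varepsilon^{-2^j}$ and $s_0=1/\varepsilon$. For $j\ge1$ let
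$$s_j=\min\{t\ge0\mid\Lambda(t)/\varepsilon\le P_j\},$$
and let $j_0$ be the first index with $s_{j_0}=0$. For $1\le j\le j_0$ we have $P_{j-1}\le\Lambda/\varepsilon\le P_j$ on $I_j=[s_j,s_{j-1}]$. Since $P_j=P_{j-1}^2$, Proposition 4.2(iii) gives
$$\|\hat R\|_{L^2(I_j;Y)}\le P_{j-1}^{1-M}=P_j^{-q}.$$

We show by downward induction that $w$ exists up to $s_j$ and that $\|[\xi\ \ \xi_t](s_j)\|_X\le P_j^{-q}$. This is trivial for $j=j_0$. Suppose it holds for some $j\ge1$. As long as $t\in I_j$ and $\|\xi\|_{\mathcal W([s_j,t])}\le P_j^{-q/2}$, estimate (6.1) and $P_j\ge4$ give
$$\|\xi\|_{\mathcal W([s_j,t])}\le3P_j^{p-q}\le\tfrac34P_j^{-q/2}.$$
The left side is continuous in $t$. By Proposition 2.5, the solution therefore exists on all of $I_j$ and satisfies this bound there. Since $P_j^{-q/2}=P_{j-1}^{-q}$, the induction step is complete.

For $j=0$ we get $\|z(1/\varepsilon)\|_X\le\varepsilon^q\le\varepsilon$, because $\hat w$ vanishes near $t=1/\varepsilon$. ∎

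We can now prove the main result.

**Theorem 6.2.** *There are a time $T_*>0$ and an open set $\mathcal U\subset X$, both depending only on $L,\rho,EI,m,J$, with the following properties. The set $\mathcal U$ contains $z_G$ for every $G\in\mathbb R$. For every $T\ge T_*$ and any two states in $\mathcal U\times\mathbb R^2$, some input $f\in H^2(0,T)$ transfers (1.1)-(1.4) exactly from the first state to the second over $[0,T]$.*

*In particular, any two trailing steady-states can be connected in time $T_*$, and the beam can be moved from rest to rest over any distance in time $T_*$.*

**Proof.** Let $\delta$ be the constant of Theorem 3.1 for $T=1$. Fix $\varepsilon\le\varepsilon_*$ with $\varepsilon<\delta$, and put $T_1=1+1/\varepsilon$.

Let $\mathcal U_0$ be the set of deformations which some $g\in L^2(0,1/\varepsilon)$ steers into the ball $\|z\|_X<\delta$ at time $1/\varepsilon$. This set is open by Proposition 2.5. It contains every $z_G$ by Proposition 6.1 and Remark 2.6. By Theorem 3.1, each of its elements can be steered to $z=0$ in time $T_1$. Define
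$$\mathcal U=\{[w\ \ v]\in\mathcal U_0\mid[w\ \ -v]\in\mathcal U_0\}.$$
This set is open and contains every $z_G$. By time reversal, each of its elements can also be reached from $z=0$ in time $T_1$.

It remains to adjust the position and velocity of the cart. For $G\in\mathbb R$, let $g_G\in L^2(0,T_1)$ steer $z_G$ to $0$. Then $\check g_G=g_G(T_1-\cdot)$ steers $0$ to $z_G$. Let $u_G$ be the concatenation of
$$\check g_G,\qquad\text{the constant }G\text{ for one unit of time},\qquad g_G,\qquad-\check g_G,\qquad-g_G.$$
It has duration $T_2=4T_1+1$. Starting from $0$, it takes the deformation through $z_G$, $z_G$, $0$, $-z_G$ and back to $0$. Its integral is exactly $G$. The concatenation $U_G$ of $u_G$ and $-u_G$ also steers $0$ to $0$, and
$$\int_0^{2T_2}U_G\,dt=0,\qquad\int_0^{2T_2}(2T_2-t)U_G\,dt=T_2G.$$

Put $T_*=2T_1+3T_2$. Given $T\ge T_*$ and two states in $\mathcal U\times\mathbb R^2$, let $\ddot f$ be the concatenation of the following accelerations:

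1. one which steers the initial deformation to $0$ in time $T_1$;
2. zero, for a time $T-T_*$;
3. $u_{G_1}$, followed by $U_{G_2}$;
4. one which steers $0$ to the final deformation in time $T_1$.

Take $f(0)$ and $\dot f(0)$ from the initial state. The corresponding solutions join to a solution in $\mathcal W([0,T])$ with the required final deformation. The velocity $\dot f(T)$ equals $G_1$ plus a number independent of $G_1$ and $G_2$, so we can choose $G_1$ to give it the required value. The position $f(T)$ then equals $T_2G_2$ plus a number independent of $G_2$, and we choose $G_2$ accordingly. ∎

**Remark 6.3.** Large deformations cannot be avoided in Theorem 6.2. Suppose that $\|z(t)\|_X\le b$ on $[0,T]$, and take $v$ in (2.10) with $v_x=(L-x)\cos\theta$. By (2.8),
$$\ddot f\int\mu(x)(L-x)\cos^2\theta\,dx=\frac d{dt}\langle\mathcal Tw_t,\mathcal Tv\rangle-\langle\mathcal Tw_t,(\mathcal Tv)_t\rangle+\int aw_{xx}v_{xx}.$$
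Since $\theta(L)=0$, the integral on the left has a positive lower bound depending only on $b$ and the beam. Its time derivative, the two inner products and the last integral are bounded in terms of $b$. Dividing by it and integrating by parts in $t$ gives $|\dot f(t)-\dot f(0)|\le C_b(1+t)$. Starting from rest, the cart therefore travels at most $C_b(T+T^2)$. □

**Remark 6.4.** The proof gives neither a numerical value for $T_*$ nor a radius, uniform in $G$, for the neighbourhood of $z_G$ contained in $\mathcal U$. Whether every distance can be covered in every positive time, as in the linear model of [6], is left open. □

## Appendix A

**Proof of Proposition 2.1.** An eigenvector $e$ with eigenvalue $k^4$ satisfies
$$(ae'')''=k^4\rho e,\qquad e(L)=e'(L)=0,$$
$$(ae'')'(0)=mk^4e(0),\qquad a(0)e''(0)=-Jk^4e'(0).\tag{A.1}$$
Integrating the equation gives
$$\langle\chi_0,e\rangle=k^{-4}(ae'')'(L),\qquad\langle\chi_1,e\rangle=k^{-4}(ae'')'(0).\tag{A.2}$$

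We first show that $(ae'')'(L)\ne0$, by a sign argument similar to the one used for generating functions in [6]. If this number vanishes, then $e''(L)\ne0$, and we may assume $e''(L)>0$. In the variable $L-x$, the functions $e$, $-e'$, $ae''$ and $-(ae'')'$ satisfy a cyclic first-order system with positive coefficients and nonnegative, nonzero initial data. So all four are positive at $x=0$, which contradicts (A.1). Hence $\beta_n^0\ne0$ for all $n$. It also follows that every eigenvalue is simple, since a linear functional has a nontrivial kernel on a two-dimensional space.

For large $k$, put $s=\int_0^x(\rho/a)^{1/4}$, $\ell=s(L)$ and $e=(\rho^3a)^{-1/8}u(s)$. The equation becomes
$$u''''+p_2u''+p_1u'+p_0u=k^4u,$$
with continuous coefficients independent of $k$. By Birkhoff's theorem [16, §4], for each $\varpi$ with $\varpi^4=1$ this equation has a solution whose $j$-th derivative is $(k\varpi)^je^{k\varpi s}(1+O(1/k))$ for $j\le3$, uniformly on $[0,\ell]$. These four solutions form a basis. So, after scaling,
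$$u=c_1\cos ks+c_2\sin ks+c_3e^{-ks}+c_4e^{-k(\ell-s)}+O(1/k),\qquad\max_i|c_i|=1,$$
and the corresponding expansions hold for $k^{-j}u^{(j)}$ with $j\le3$.

By (A.1), $e(0)=O(1/k)$ and $e'(0)=O(1/k^2)$. The boundary conditions therefore show that each of
$$c_1+c_3,\qquad c_2-c_3,\qquad c_1(\cos k\ell-\sin k\ell)+c_4,\qquad-c_1(\cos k\ell+\sin k\ell)+c_4$$
is $O(1/k)$. Thus $|c_1|$ is bounded away from zero and $\cos k\ell=O(1/k)$. Rescaling so that $c_1=1$, we get
$$u=\cos ks-\sin ks-e^{-ks}+\sin(k\ell)\,e^{-k(\ell-s)}+O(1/k),\tag{A.3}$$
and $k^{-3}u'''(\ell)=2\sin k\ell+O(1/k)$. Consequently $\|e\|_H\asymp1$, $|(ae'')'(L)|\asymp k^3$ and $|(ae'')'(0)|\lesssim k^3$. With (A.2), this proves the claims on $\beta_n^j$.

Finally, let $k^4\ne\tilde k^4$ be large eigenvalues with $|k-\tilde k|<\pi/(2\ell)$. Since $\cos k\ell$ and $\cos\tilde k\ell$ are both $O(1/k)$, we have $|k-\tilde k|=O(1/k)$. By (A.3), the two eigenvectors then differ by $O(1/k)$ in $H$, which contradicts their orthogonality. Together with simplicity, this gives $\inf_n(k_{n+1}-k_n)>0$. ∎
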